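# QUASI-POLYNOMIAL CONDITIONING OF RANDOM CONIC SYSTEMS UNDER ONE-DIMENSIONAL ANTI-CONCENTRATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Goffin-Cheung-Cucker condition number $\mathscr C(A)$ of the system $Ax\le0$, $x\ne0$, when the $n$ rows of $A$ are independent random vectors in the unit ball of $\mathbb R^m$. The only regularity assumed is that a row is unlikely to lie close to any fixed hyperplane through the origin. If the probability of lying within distance $\sigma$ is at most $(\kappa\sigma)^\alpha$ for all $\sigma$, with $\alpha>0$ fixed and $\kappa$ polynomial in $n+m$, then $\mathrm E\ln\mathscr C(A)=\mathscr O(\ln^7(n+m))$. The rows may have singular laws and dependent entries, and a version with a hypothesis at a single scale covers discrete laws. A polynomial bound on $\mathscr C(A)$ is false, even for i.i.d. rows with $\alpha=1$ and $\kappa=m^2$. For i.i.d. rows, $n\ge3m/2$ and a range of single-scale hypotheses, we determine the worst-case exponent up to a constant factor. The main tool is an exponential bound on the probability that independent anti-concentrated vectors in high dimension form an approximate circuit.

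**AMS subject classifications.** Primary 90C31, 60B20; secondary 90C05, 60D05.

**Key words.** Condition numbers, linear programming, anti-concentration, probabilistic analysis.

## 1. Introduction.

Let $A$ be a real $n\times m$ matrix with rows $a_1,\dots,a_n$. The conic feasibility problem (CFP) asks which of the systems

$$Ax\le0,\ x\ne0\qquad\text{and}\qquad A^{\mathrm T}y=0,\ y\ge0,\ y\ne0$$

is strictly solvable. Its difficulty is measured by the Goffin-Cheung-Cucker condition number $\mathscr C(A)$ [11]. For instance, the interior-point method of [13] needs $\mathscr O\big(\sqrt{n+m}\,(\ln(n+m)+\ln\mathscr C(A))\big)$ iterations. One therefore wants to know which input distributions keep $\ln\mathscr C(A)$ small.

Uniformly distributed rows are treated in [12, 9]. Hauser and Müller [17] proved algebraic tail decay, for fixed $n$ and $m$, for all i.i.d. rows with a uniformly absolutely continuous law. For rows in the unit ball, put

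$$Q(\sigma):=\max_i\ \sup_{\|x\|=1}\mathrm P\big[|\langle a_i,x\rangle|\le\sigma\big].$$

For their inputs, inequality (8.2) of [17] gives

$$\mathrm P[\mathscr C(A)>t]\le m\binom nm\,Q(m/t).\tag{1.1}$$

Only one-dimensional marginals appear on the right, which suggests that absolute continuity is inessential. The price is the union bound over submatrices. It yields only $\ln\mathscr C(A)=\mathscr O(m\ln n)$ when $Q$ decays algebraically, and nothing when some hyperplane has mass $\binom nm^{-1}$.

For the inversion of a square matrix no such price is paid: control of $Q$ gives polynomial conditioning through the distance from a row to the span of the others [19, 2, 6]. For the CFP, the polynomial bounds of smoothed analysis [7, 15, 8] use much more, namely that a row is unlikely to lie near the boundary of an arbitrary convex set. This fails for data supported on a convex surface, such as the quadratic features $(1,z,\|z\|^2)$.

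This paper shows that control of $Q$ alone gives *quasi-polynomial* conditioning, and that it does not give polynomial conditioning. Let $N:=2n+m+\ln(1/\sigma)$. Theorem 5.1 states that, for independent rows in the unit ball and an absolute constant $c$,

$$Q(\sigma)\le e^{-\Lambda},\quad\Lambda\ge c\ln^4N\qquad\Longrightarrow\qquad\mathrm P\big[\mathscr C(A)>\sigma^{-c\ln N\ln^2m}\big]\le e^{-\Lambda/2}.\tag{1.2}$$

If $Q(\sigma)\le(\kappa\sigma)^\alpha$ for all $\sigma$, with $\alpha$ fixed and $\kappa$ polynomial, it follows that $\mathrm E\ln\mathscr C(A)=\mathscr O(\ln^7(n+m))$. The method of [13] then takes $\sqrt{n+m}$ iterations on average, up to logarithmic factors. Section 6 applies this to the separation of smoothed data by polynomials of fixed degree.

Section 7 shows that the exponent in (1.2) must grow. There are i.i.d. rows with $n\le m^3$ and $Q(\sigma)\le m^2\sigma$ for all $\sigma$, for which $\mathscr C(A)\ge m^{\Omega(\ln m/\ln\ln m)}$ with high probability. For i.i.d. rows with $n\ge3m/2$ and $\ln^{20}N\le\Lambda\le m^{1/10}$, we reduce the exponent in (1.2) to $\mathscr O(\ln m/\ln\Lambda)$, with failure probability $\mathscr O(\Lambda^{-1/10})$. A matching example shows that this order cannot be improved.

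The proof sorts the constraints by their largest possible slack. Constraints with little slack satisfy an approximate linear relation. Section 3 shows that such relations are so unlikely that deleting a few of these constraints must release many others. Iterating this exhausts the $m$ dimensions after polylogarithmically many scales.

Several ingredients have precedents. The second-moment count in Section 3 is modelled on the rank bounds for design matrices in [3]. Fixing coordinates to remove correlations is the idea of [4], passing to an extremal rectangle is a density increment as in [18], and our variance inequality is a form of spectral independence [1]. The leave-one-out argument of Lemma 4.2 is of the kind used in [5]. Section 7 uses the basis counting of [16] and the neighbourliness of random polytopes [14].

## 2. Notation.

Throughout, $m,n\ge2$, $[n]:=\{1,\dots,n\}$, and the rows $a_i$ are independent and satisfy $\|a_i\|\le1$. The letter $c$ denotes positive absolute constants, which may change from line to line. Put

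$$\rho(A):=\max_{\|x\|=1}\min_i\langle a_i,x\rangle,\qquad\mathscr C(A):=|\rho(A)|^{-1}.$$

For unit rows this is the Goffin-Cheung-Cucker number. For shorter nonzero rows it is an upper bound on that number, because normalising the rows does not decrease $|\rho|$. If $\rho(A)>0$, the maximiser $x^*$ is unique, and $\rho(A)x^*$ is the point of $\operatorname{conv}\{a_i\}$ nearest to the origin.

Averaging over $x$ in a great circle shows that

$$Q(\sigma)\ge\sigma/2\qquad(0<\sigma\le1).\tag{2.1}$$

If $\xi$ is a uniformly random sign vector and $Z=x_0+\langle\xi,x\rangle$, then $\mathrm EZ^4\le3(\mathrm EZ^2)^2$. The Paley-Zygmund inequality therefore gives

$$\mathrm P\big[Z^2\ge\tfrac14\mathrm EZ^2\big]\ge\tfrac3{16}.\tag{2.2}$$

## 3. Approximate Circuits.

Exposing the last of $r$ vectors bounds the probability of a linear relation by a single anti-concentration factor. The next theorem gives a bound that is exponential in $r$.

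**Theorem 3.1.** *Let $\lambda\ge2$ and $d\ge1000\lambda r$. Let $u_1,\dots,u_r$ be independent bounded random vectors in $\mathbb R^d$ with $\mathrm P[|\langle u_i,x\rangle|\le6]\le e^{-500\lambda^2}$ for all $i$ and all unit vectors $x$. Then*

$$\mathrm P\Big[\exists\,t\in[1,1+1/r]^r:\ \Big\|\sum_it_iu_i\Big\|\le1\Big]\le e^{-\lambda r}.$$

We use the following proposition, which is proved in the appendix.

**Proposition 3.2.** *Let $(\Omega_i,\mu_i)$, $i\in[r]$, be finite probability spaces, let $p>1$ and $\lambda>0$, and let $\mathcal E\subseteq\prod\Omega_i$ have product measure greater than $e^{-\lambda r}$. Then there exist a nonempty set $I\subseteq[r]$ and a probability measure $\pi$ on $\mathcal E$, under which the coordinates outside $I$ are constant, with the following properties. Write $\pi_i$ for the marginals. For all positive functions $h_i$ on $\Omega_i$, all $j\in I$, all $b$ with $\pi_j(b)>0$ and all $S\subseteq\Omega_j$,*

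$$\mathrm E_\pi\prod_{i\in I}h_i(u_i)\le\prod_{i\in I}\|h_i\|_{L^p(\pi_i)},\tag{3.1}$$

$$\mathrm E_\pi\Big[\prod_{i\in I\setminus\{j\}}h_i(u_i)\ \Big|\ u_j=b\Big]\le2e^\lambda\prod_{i\in I\setminus\{j\}}\|h_i\|_{L^p(\pi_i)},\tag{3.2}$$

$$\pi_j(\Omega_j\setminus S)\ge\tfrac12\big(1-4e^{2\lambda}\mu_j(S)^{1-1/p}\big).\tag{3.3}$$

*Proof of Theorem 3.1.* Suppose the bound fails. Moving each $u_i$ by at most $1/(2r)$, we may assume that it takes finitely many values, provided we replace $6$ by $5$ in the hypothesis and $1$ by $2$ in the event. Apply Proposition 3.2 to this event with $p=1+1/(160\lambda)$. From now on, expectations refer to $\pi$ and indices range over $I$.

Let $P$ be the orthogonal projection onto the orthogonal complement $V$ of the constant vectors $u_j$, $j\notin I$. Put $d':=\dim V\ge d-r$. By (3.3), $\pi[|\langle u_i,x\rangle|>5]\ge1/4$ for every unit vector $x\in V$. Hence $\Sigma:=\sum\mathrm E\,(Pu_i)(Pu_i)^{\mathrm T}\succeq\frac{25}4\mathrm{Id}_V$. The vectors $v_i:=\Sigma^{-1/2}Pu_i$ therefore satisfy

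$$\sum\mathrm E\,v_iv_i^{\mathrm T}=\mathrm{Id}_V,\qquad\Big\|\sum t_iv_i\Big\|\le1\ \text{ a.s. for some random }t_i\in[1,1+1/r].\tag{3.4}$$

We compare $S_2:=\sum_{i\ne j}\mathrm E\langle v_i,v_j\rangle^2$ with $S_4:=\sum_i\mathrm E\|v_i\|^4$.

Expanding (3.1) for $h_i=e^{s\phi_i}$ to second order in $s$ gives $\operatorname{Var}\sum\phi_i(u_i)\le p\sum\operatorname{Var}\phi_i(u_i)$. Apply this to each entry of the matrices $v_iv_i^{\mathrm T}$ and sum over the entries. We obtain $S_4+S_2-d'\le pS_4$, that is,

$$S_2\le\frac{S_4}{160\lambda}+d'.\tag{3.5}$$

For a lower bound, fix $j$ and a value $b$ of $u_j$ for which $U:=\|v_j\|\ge20\sqrt\lambda$. Let $x$ be the direction of this fixed value of $v_j$. Put $g_i:=\langle v_i,x\rangle$, $\tau:=U/(20\lambda)$, and

$$Z:=\sum_{i\ne j}g_i\mathbf 1_{\{|g_i|\le\tau\}}.$$

By (3.4), $\sum\mathrm Eg_i^2=1$ and $|\sum\mathrm Eg_i|\le1+r^{-1}\sum\mathrm E|g_i|\le2$. Omitting $g_j$ changes the mean by at most $1$, and truncation changes it by at most $1/\tau$. Thus $|\mathrm EZ|\le3+1/\tau$.

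Let $s=1/(2\tau)$. Apply (3.2) to $e^{sZ}$ and $e^{-sZ}$, using $p\le2$ and $e^w\le1+w+w^2$ for $|w|\le1$. This gives

$$\mathrm E[e^{s|Z|}\mid u_j=b]\le4e^\lambda\exp\big(s|\mathrm EZ|+2s^2\big).$$

By Jensen's inequality,

$$\mathrm E[\,|Z|\mid u_j=b]\le4\lambda\tau+3+2/\tau\le0.3\,U+3.$$

On the other hand, when $u_j=b$, (3.4) implies

$$U\le1+\Big|\sum_{i\ne j}t_ig_i\Big|\le1+|Z|+\tau+\frac2\tau\sum_{i\ne j}g_i^2.$$

Take conditional expectations and note that $0.3\,U+4+\tau\le U/2$. We get $\sum_{i\ne j}\mathrm E[g_i^2\mid u_j=b]\ge\tau U/4$, or equivalently

$$\sum_{i\ne j}\mathrm E\big[\langle v_i,v_j\rangle^2\mid u_j=b\big]\ge\frac{U^4}{80\lambda}.$$

The values with $\|v_j\|^2<400\lambda$ contribute at most $400\lambda d'$ to $S_4$. Hence $S_2\ge S_4/(80\lambda)-5d'$, and (3.5) gives $S_4\le960\lambda d'$. But $S_4\ge d'^2/r$ by the Cauchy-Schwarz inequality. So $d\le d'+r\le961\lambda r$, a contradiction. □

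## 4. Widths of Constraints.

In this section $N$ exceeds a sufficiently large absolute constant, $L\ge2$ and $K\ge5$ are integers, and

$$\begin{gathered}n+m\le N,\qquad K<N,\qquad e^{-2N}\le\theta\le N^{-10},\\ \lambda:=20L\ln N,\qquad\Lambda\ge500\lambda^2,\qquad Q(N^5\theta)\le e^{-\Lambda}.\end{gathered}\tag{4.1}$$

Put $r_0:=\lfloor\Lambda/\lambda\rfloor$. We study the event

$$\mathcal B:=\{\theta^{K+1}\le\rho(A)\le\theta^K/N\}.$$

For $I\subseteq[n]$, let $F_I:=\{x:\|x\|\le1,\ \langle a_i,x\rangle\ge0\ \forall i\in I\}$. The *width* of $j\in I$ is $w_I(j):=\max_{x\in F_I}\langle a_j,x\rangle$. Put

$$H_k(I):=\{j\in I:w_I(j)\le\theta^k\},\qquad H_k:=H_k([n]),\qquad w:=w_{[n]}.$$

The sets $H_k(I)$ decrease with $k$ and increase with $I$. On $\mathcal B$ all widths are at least $\theta^{K+1}$, so $H_{K+2}=\emptyset$. Also $H_K\ne\emptyset$, for otherwise the average of the $n$ maximisers would show that $\rho(A)>\theta^K/N$.

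**Lemma 4.1.** *i) If $k\ge0$, $z\ge1$ and $X\subseteq I\setminus H_k(I)$, then $H_{k+z+1}(I)\subseteq H_z(I\setminus X)$.*

*ii) On $\mathcal B$, for each $1\le k\le K$ there are numbers $y_j$, $j\in H_k$, with*

$$\Big\|\sum_{j\in H_k}y_ja_j\Big\|\le1,\qquad\frac{\theta^k}{2N^2w(j)}\le y_j\le\theta^{-K-1}.$$

*Proof.* i) Averaging maximisers gives $x\in F_I$ with $\langle a_j,x\rangle\ge\theta^k/N$ for all $j\in X$. If $u\in F_{I\setminus X}$, then $(x+\theta^ku/N)/2\in F_I$. Hence every $j\in H_{k+z+1}(I)$ satisfies $\langle a_j,u\rangle\le2N\theta^{z+1}\le\theta^z$.

ii) Let $x$ maximise $\sum_j\ln\langle a_j,x\rangle$ over the unit ball, and put $s_j:=\langle a_j,x\rangle$. The Lagrange condition is $\sum_ja_j/s_j=nx$. Taking inner products with points of $F_{[n]}$ shows that $w(j)/n\le s_j\le w(j)$. Consequently $\|\sum_{j\in H_k}a_j/s_j\|\le n+n^2\theta^{-k}\le2N^2\theta^{-k}$. Take $y_j=\theta^k/(2N^2s_j)$. □

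**Lemma 4.2.** *Outside an event of probability $Ne^{-\Lambda}$, the event $\mathcal B$ implies that at most $m$ rows satisfy $\langle a_j,x^*\rangle\le\theta$. In particular, $|H_1|\le m$.*

*Proof.* The point $\rho(A)x^*$ is a convex combination of rows lying in one hyperplane, and hence of at most $m$ rows. Deleting any other row $j$ leaves the nearest point unchanged. Let $x^{(j)}$ be the direction of the nearest point of $\operatorname{conv}\{a_i:i\ne j\}$, or a fixed unit vector if that point is zero. Since $x^{(j)}$ is independent of $a_j$, we have $\mathrm P[|\langle a_j,x^{(j)}\rangle|\le\theta]\le e^{-\Lambda}$. Sum over $j$. □

The next lemma shows that there are no long gaps between the widths.

**Lemma 4.3.** *Outside an event of probability $N^6e^{-\Lambda}$, the event $\mathcal B$ implies that $H_k\ne H_{k+4}$ for all $1\le k\le K-4$.*

*Proof.* Suppose $H_k=H_{k+4}=:H$. This set is nonempty, and Lemma 4.1 ii) gives $y_j\ge\theta^{-3}$, $j\in H$, with $\|\sum_Hy_ja_j\|\le1$. Put $Y:=\sum_Hy_j$, and choose $\eta=2^{-l}$ with $1\le\theta\eta Y<2$. Then $\eta\le2\theta^2$, and the integer $l$ lies in $[1,N^3]$.

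Let $\Pi_I$ be the nearest-point map onto $\{x:\langle a_j,x\rangle\ge-\eta\ \forall j\in I\}$. Some signed coordinate vector $f$ satisfies $\langle f,x^*\rangle\ge m^{-1/2}$. Put $x:=\Pi_{[n]}(f)$. Comparison with the points $0$ and $\langle f,x^*\rangle x^*$ shows that $1/(2m)\le\|x\|\le1$. The optimality conditions read

$$x-f=\sum_j\beta_ja_j,\qquad\beta_j\ge0,\qquad\beta_j=0\ \text{ unless }\langle a_j,x\rangle=-\eta.$$

Taking the inner product with $x$ gives $\eta\sum\beta_j\le1$.

Let $i\in H$ minimise $\beta_j/y_j$, and call the minimum $t$. Then $t\le1/(\eta Y)\le\theta$. With $y_j:=0$ outside $H$, the multipliers $\beta_j-ty_j$ are nonnegative, vanish at $i$, and vanish wherever $\beta_j$ does. Therefore

$$x=\Pi_{[n]\setminus\{i\}}\Big(f+t\sum y_ja_j\Big).$$

Nearest-point maps are nonexpansive, so $x':=\Pi_{[n]\setminus\{i\}}(f)$ satisfies $\|x-x'\|\le\theta$.

The terms of $\sum_Hy_j(\langle a_j,x\rangle+\eta)$ are nonnegative and their sum is at most $3/\theta$. Hence $|\langle a_i,x\rangle|\le3\theta^2$. It follows that $\|x'\|\ge1/(3m)$ and $|\langle a_i,x'\rangle|\le6m\theta\|x'\|$. For fixed $(i,f,l)$ the vector $x'$ is independent of $a_i$, so this has probability at most $e^{-\Lambda}$. There are at most $2N^5$ such triples. □

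We now show that deleting narrow constraints releases many others.

**Lemma 4.4.** *Outside an event of probability $2e^{-2\Lambda/3}$, the conditions $\mathcal B$ and $|H_1|\le m$ imply the following. Let $1\le k<K$, $1\le z\le K+2$ and $r\ge r_0$ be integers. Let $X\subseteq[n]$ with $|X|\le Lr$, let $R\subseteq X\cap H_{k+1}$, and put $G:=H_z([n]\setminus X)$. Assume that either*

*a) $|R|=1$ and $r=r_0$, or*

*b) $|R|=r$ and $m-|G|\ge2000\lambda r$.*

*Then $|H_k\setminus G|>Lr$.*

*Proof.* Suppose that $T:=H_k\setminus G$ has at most $Lr$ elements. Note that $R\subseteq T$. Let $P$ be the orthogonal projection onto the orthogonal complement $E$ of the rows indexed by $(G\cup T)\setminus R$. In case a), $\dim E\ge1$ because $G\cup T\subseteq H_1$. In case b), $\dim E\ge1000\lambda r$.

Lemma 4.1 ii) gives $\|\sum_{j\in R}y_jPa_j\|\le1$, with $(2N^2\theta)^{-1}\le y_j\le\theta^{-K-1}$. Round each $y_j$ down to a point $\tilde y_j$ of the geometric progression with first term $(2N^2\theta)^{-1}$ and ratio $1+1/N$. At most $N^4$ points of this progression are relevant.

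Now regard $r,X,R,T,z$ and $\tilde y$ as fixed, and condition on the rows outside $R$. This determines $G$ and $E$. The vectors $u_j:=\tilde y_jPa_j$, $j\in R$, are independent, and for every unit vector $x\in E$,

$$\mathrm P[|\langle u_j,x\rangle|\le6]\le Q(12N^2\theta)\le e^{-\Lambda}.$$

The relation found above therefore has conditional probability at most $e^{-\lambda r}$. In case a) this follows from $\lambda r_0\le\Lambda$, and in case b) from Theorem 3.1.

For given $r$, the number of choices of $(X,T,R,z,\tilde y)$ is at most $N^{2Lr+7r}\le e^{0.3\lambda r}$. Finally, $\sum_{r\ge r_0}e^{-0.7\lambda r}\le2e^{-2\Lambda/3}$. □

Call $A$ *regular* if it belongs to $\mathcal B$ and satisfies the conclusions of Lemmas 4.2–4.4. Regularity is invariant under permutations of the rows, and

$$\mathrm P[\mathcal B\text{ holds and }A\text{ is not regular}]\le e^{-3\Lambda/5}.\tag{4.2}$$

## 5. Tail Events of the Condition Number.

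**Theorem 5.1.** *There is an absolute constant $c$ with the following property. Let $A$ have independent rows in the unit ball, let $0<\sigma<1$, and put $N:=2n+m+\ln(1/\sigma)$. If $Q(\sigma)\le e^{-\Lambda}$ and $\Lambda\ge c\ln^4N$, then*

$$\mathrm P\big[\mathscr C(A)>\sigma^{-c\ln N\ln^2m}\big]\le e^{-\Lambda/2}.$$

*Proof.* Enlarging $N$ to an absolute constant affects only $c$. Put $\theta:=\sigma^2$, $L:=\lceil10^5\ln N\rceil$, and

$$r_t:=2^tr_0,\qquad l_t:=7+3t,\qquad k_0:=1+7L,\qquad k_{t+1}:=k_t+Ll_{t+1}.$$

Let $t^*:=\lceil\log_2m\rceil$ and $K:=k_{t^*}+l_{t^*}=\mathscr O(\ln N\ln^2m)$. We will show that no matrix is regular for these parameters.

Suppose that $A$ is regular. Define

$$W(j,l):=H_j\setminus H_{j+l},\qquad D(X):=H_1\setminus H_1([n]\setminus X).$$

Thus $D(X)$ consists of the constraints released by deleting $X$. It increases with $X$, and $m-|H_1([n]\setminus X)|\ge|D(X)|$.

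Suppose that $R\subseteq W(j+1,l)$, that $X\supseteq R$ is disjoint from $H_{j+l+1}$, and that Lemma 4.4 applies with $k=j$ and $z=1$. The set $H_j\setminus G$ of that lemma lies in $D(X)$. By Lemma 4.1 i) it is disjoint from $H_{j+l+3}$. Hence

$$|D(X)\cap W(j,l+3)|>Lr.\tag{5.1}$$

We prove the following two statements by induction on $t\le t^*$.

i) $|W(j,l_t)|\ge r_t$ whenever $k_t\le j\le K-l_t$.

ii) There is a set $X_t$, disjoint from $H_{k_t}$, with $|X_t|\le(L-1)r_t$ and $|D(X_t)|\ge2000\lambda r_t$.

For $1\le j\le K-7$, Lemma 4.3 provides an index $i_j\in W(j+1,4)$. Case a) of Lemma 4.4 and (5.1) give $|D(\{i_j\})\cap W(j,7)|>Lr_0$. This proves i) for $t=0$. Let $X_0$ consist of the $i_j$ with $j=1,8,\dots,1+7(L-1)$. The corresponding sets $W(j,7)$ are disjoint, so $|D(X_0)|\ge L^2r_0\ge2000\lambda r_0$. This proves ii) for $t=0$.

Assume both statements for some $t<t^*$, and let $k_t\le j\le K-l_{t+1}$. By i), we can choose $R_j\subseteq W(j+1,l_t)$ with $r_t$ elements. By ii), case b) of Lemma 4.4 applies to $R=R_j$ and $X=X_t\cup R_j$. Hence

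$$|D(X_t\cup R_j)\cap W(j,l_{t+1})|>Lr_t,$$

which proves i) for $t+1$. Let $X_{t+1}$ be the union of $X_t$ and the sets $R_j$ with $j=k_t+sl_{t+1}$, $0\le s\le L-2$. It is disjoint from $H_{k_{t+1}}$ and has at most $(L-1)r_{t+1}$ elements. The corresponding sets $W(j,l_{t+1})$ are disjoint, so

$$|D(X_{t+1})|\ge(L-1)Lr_t\ge2000\lambda r_{t+1}.$$

This completes the induction. For $t=t^*$, statement ii) gives $|H_1|>m$, a contradiction.

Lemma 5.2 below supplies a random matrix $A'$ to which Section 4 applies. By (4.2),

$$\mathrm P\big[|\rho(A)|\le\sigma^{2K+1}\big]\le\tfrac{32}3\mathrm P[A'\in\mathcal B]\le\tfrac{32}3e^{-3\Lambda/5}\le e^{-\Lambda/2}.\qquad□$$

It remains to justify the passage to $\mathcal B$. This step also accounts for infeasible and ill-posed inputs.

**Lemma 5.2.** *Let $N\ge2n+m+\ln(1/\sigma)$ be sufficiently large, and let $\theta=\sigma^2$, $5\le K<N$, $\Lambda\ge500\lambda^2$ and $Q(\sigma)\le e^{-\Lambda}$. There is a deterministic vector $b$ such that the matrix $A'$ with rows $(a_i+b)/2$ has rows in the unit ball, satisfies (4.1), and obeys*

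$$\mathrm P[A'\in\mathcal B]\ge\tfrac3{32}\mathrm P\big[|\rho(A)|\le\sigma^{2K+1}\big].$$

*Proof.* By (2.1), $\sigma\le2e^{-\Lambda}\le N^{-6}$. Put $\epsilon:=\sigma^{2K+1}$ and $b:=4\epsilon\xi$, where $\xi$ is a random sign vector independent of $A$. For every value of $\xi$, the function $Q'$ of the new rows satisfies $Q'(N^5\theta)\le Q'(\sigma/4)\le Q(\sigma)$. Thus (4.1) holds.

Suppose $|\rho(A)|\le\epsilon$, and let $x$ attain $\rho(A)$. By (2.2) and symmetry, $\langle\xi,x\rangle\ge1/2$ with probability at least $3/32$. In that case $\epsilon/2\le\rho(A')\le3\sqrt m\,\epsilon$, so $A'\in\mathcal B$. By Fubini's theorem, some fixed $\xi$ has the required property. □

**Corollary 5.3.** *Let the rows be independent and lie in the unit ball. Suppose $Q(\sigma)\le(\kappa\sigma)^\alpha$ for all $\sigma>0$, where $\kappa\ge1$ and $0<\alpha\le1$. Put $M:=n+m+\ln\kappa+1/\alpha$. For each $q\ge1$ there is a constant $c_q$ such that*

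$$\big(\mathrm E(\ln\mathscr C(A))^q\big)^{1/q}\le c_q\ln^3M\,\big(\ln\kappa+\alpha^{-1}\ln^4M\big).$$

*Proof.* For $\Lambda\ge c\ln^4M$, take $\sigma=e^{-\Lambda/\alpha}/\kappa$. Then $N\le3M\Lambda$, and Theorem 5.1 gives

$$\mathrm P\big[\ln\mathscr C(A)>c\ln(3M\Lambda)\ln^2m\,(\ln\kappa+\Lambda/\alpha)\big]\le e^{-\Lambda/2}.$$

Integrate this tail bound. □

## 6. Examples.

**Example 1.** Suppose each row has a law $\mu_i$ on the sphere with $\mu_i(S)\le c_0\nu(S)^\alpha$ for all Borel sets $S$, where $\nu$ is the uniform measure. Then $Q(\sigma)\le c_0(\sqrt m\,\sigma)^\alpha$. Corollary 5.3 therefore covers the uniformly absolutely continuous laws of [17], and it uses their defining inequality only for slabs.

**Example 2.** Fix a degree $D$. Let $z_i$ be uniform in a cube $\bar z_i+[-\varsigma,\varsigma]^p\subseteq[-1,1]^p$. Let $\ell_i\in\{\pm1\}$ be labels depending on $z_i$ in any way, with the pairs $(z_i,\ell_i)$ independent. Let $\phi(z)\in\mathbb R^m$ list the monomials of degree at most $D$, and put $a_i:=\ell_i\phi(z_i)/\sqrt m$. The CFP asks whether a polynomial of degree at most $D$ separates the labels. For $D\ge2$ these rows have singular laws.

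The Carbery-Wright inequality [10] states that $\mathrm P[|f(z)|\le\epsilon(\mathrm Ef(z)^2)^{1/2}]\le cD\epsilon^{1/D}$ for log-concave $z$ and nonzero polynomials $f$ of degree at most $D$. Expanding $f=\langle\phi,x\rangle$ in products of Legendre polynomials on the cube gives $(\mathrm Ef(z_i)^2)^{1/2}\ge\varsigma^D\|x\|/(c_D\sqrt m)$. Thus Corollary 5.3 applies with $\alpha=1/D$ and $\kappa=c_D'm\varsigma^{-D}$. If $1/\varsigma$ is polynomial in $n+m$, then $\mathrm E\ln\mathscr C(A)=\mathscr O(\ln^7(n+m))$, whatever the centres and labels.

**Example 3.** In Example 2, with $1/\varsigma$ polynomial, round the coordinates of each $z_i$ to $b$ binary digits. The rows become discrete and move by at most $D2^{-b}$. If this is at most $\sigma/2$, the new value of $Q(\sigma/2)$ is at most the old value of $Q(\sigma)$. Hence, for a suitable $b=\mathscr O(\ln^4(n+m))$, Theorem 5.1 gives $\ln\mathscr C(A)=\mathscr O(\ln^7(n+m))$ with probability at least $1-e^{-\ln^4(n+m)}$. A hyperplane now carries mass at least $2^{-b-2}$, so the right-hand side of (1.1) exceeds $1$ when $n\ge2m$ and $m>b+2$.

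## 7. Tightness of Bounds.

For identically distributed rows the exponent of Theorem 5.1 can be reduced, at the cost of a larger failure probability. Theorem 7.2 will show that the reduced exponent has the right order.

**Theorem 7.1.** *Let the rows be i.i.d. in the unit ball, let $n\ge3m/2$ and $0<\sigma<1$, and put $N:=2n+m+\ln(1/\sigma)$. If $Q(\sigma)\le e^{-\Lambda}$ and $\ln^{20}N\le\Lambda\le m^{1/10}$, then*

$$\mathrm P\big[\mathscr C(A)>\sigma^{-c\ln m/\ln\Lambda}\big]\le c\Lambda^{-1/10}.$$

*Proof.* We may assume that $\Lambda$ is large. Put

$$L:=\lfloor\Lambda^{2/5}\rfloor,\qquad J:=\lceil\ln m/\ln L\rceil,\qquad K:=6J+2,\qquad s:=\lceil\sqrt{m/L}\,\rceil.$$

Then $\Lambda\ge500\lambda^2$ and $s\ge Lr_0$. By Lemma 5.2, it suffices to prove $\mathrm P[\mathcal B]\le c\ln^2N/\sqrt L$ for i.i.d. rows satisfying (4.1). Section 4 then applies to any number $n'\le2n$ of such rows.

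*Step 1: deleting a narrow row.* Let $A$ be regular, and suppose $m-|H_z|\ge2000\lambda r^*$ for some integer $r^*\ge r_0$. Take a set $R\subseteq H_{k+1}$ that is a singleton or has at least $r_0$ elements. Shrink it to at most $r^*$ elements and apply Lemma 4.4 with $X=R$. This replaces $R$ by

$$R':=H_k\setminus H_z([n]\setminus R),\qquad|R'|>L\max(|R|,r_0).$$

Starting from a singleton, $J$ such moves produce at least $Lr^*$ elements. With $z=K+2$ and $r^*=\lfloor m/(2000\lambda)\rfloor$, we obtain

$$|H_{K-J}|\ge h:=m/(c\ln N).$$

Now fix $i\in H_{K-J}$ and put $I:=[n]\setminus\{i\}$. If $R$ is disjoint from $H_q(I)$, then Lemma 4.1 i) gives

$$H_{q+z+1}(I)\subseteq H_z(I\setminus R)\subseteq H_z([n]\setminus R).$$

So $R'$ is disjoint from $H_{q+z+1}(I)$. We start from $R=\{i\}$ and $q=0$.

Put $b_1:=2000\lambda\lceil s/L\rceil$ and $b_2:=2000\lambda s$. If $m-|H_1|\ge b_1$, then $J$ moves with $z=1$ give at least $s$ elements of $H_{4J+2}\setminus H_{2J}(I)$. If also $m-|H_{2J}|\ge b_2$, then one further move with $z=2J$ gives at least $Ls$ elements of $H_{4J+1}\setminus H_{4J+1}(I)$. Since $i\in H_1\setminus H_1(I)$ in any case, one of the following holds:

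a) $|H_1|-|H_1(I)|\ge1$ and $m-b_1<|H_1|\le m$;

b) $|H_{2J}|-|H_{2J}(I)|\ge s$ and $m-b_2<|H_{2J}|\le m$;

c) $|H_{4J+1}|-|H_{4J+1}(I)|\ge Ls$ and $|H_{4J+1}|\le m$.

*Step 2: averaging over the number of rows.* Let $A_{n'}$ consist of the first $n'$ terms of an i.i.d. sequence. Each $|H_k([n'])|$ is nondecreasing in $n'$. By a)–c), the number of $n'\le2n$ for which $A_{n'}$ is regular and its last row lies in $H_{K-J}([n'])$ is at most

$$\Gamma:=b_1+b_2/s+m/(Ls)+2\le c\ln N\sqrt{m/L}.$$

Given that $A_{n'}$ is regular, exchangeability shows that its last row lies in $H_{K-J}([n'])$ with probability at least $h/n'$. Therefore

$$\sum_{2\le n'\le2n}\mathrm P[A_{n'}\text{ is regular}]\le\frac{2n\Gamma}h\le\frac{cn\ln^2N}{\sqrt{mL}}.\tag{7.1}$$

*Step 3: removing the average.* Call a row *tight* if $\langle a_j,x^*\rangle=\rho$. Let $p(n')$ be the probability that $A_{n'}\in\mathcal B$ and at most $m$ rows are tight. The tight rows determine $x^*$ and $\rho$, so

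$$p(n')=\sum_{k=1}^m\binom{n'}k\mathrm E\big[\mathbf 1_{\mathcal A_k}\,q_k^{\,n'-k}\big].$$

Here $\mathcal A_k$ is the event that $A_k\in\mathcal B$ with all $k$ rows tight. The variable $q_k$ is the probability, given $A_k$, that a fresh row $a$ satisfies $\langle a,x^*(A_k)\rangle>\rho(A_k)$.

For $k\le m\le2n/3$ and $0\le j\le n/(6\sqrt m)$,

$$\binom{n+j}k\binom{n-j}k\binom nk^{-2}=\prod_{l=0}^{k-1}\Big(1-\frac{j^2}{(n-l)^2}\Big)\ge\frac34.$$

The arithmetic-geometric mean inequality gives $p(n+j)+p(n-j)\ge p(n)$. Sum over $j$, and use (4.2) and (7.1). We obtain

$$\mathrm P[\mathcal B]\le p(n)+e^{-3\Lambda/5}\le\frac{c\ln^2N}{\sqrt L}+c\sqrt m\,e^{-3\Lambda/5}.$$

The last term is negligible because $\Lambda\ge\ln^{20}N$. □

**Theorem 7.2.** *There is an absolute constant $c'>0$ such that the following hold for all large $m$. In each part the rows are i.i.d. unit vectors, $m^2\le n\le m^3$, and the lower bound holds with probability at least $1-1/m$.*

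*i) If $\ln^2m\le\Lambda\le m^{1/10}$ and $0<\sigma\le e^{-6\Lambda}$, there exist $n$ and a row law with $Q(\sigma)\le e^{-\Lambda}$ such that $\mathscr C(A)\ge\sigma^{-c'\ln m/\ln\Lambda}$.*

*ii) There exist $n$ and a row law with $Q(\sigma)\le m^2\sigma$ for all $\sigma>0$ such that $\mathscr C(A)\ge m^{c'\ln m/\ln\ln m}$.*

*Proof.* Let $0<\tau\le1/4$, and let $k\ge1$ be an integer with $B:=2k\ln^2m\le m^{1/6}$. Put $J:=\lfloor\ln m/(3\ln B)\rfloor-1$, so that $\ln m/(9\ln B)\le J\le\ln m$.

Take disjoint index sets $\Omega_1,\dots,\Omega_{J+1}$, each of size $m^2$. Choose unit vectors $g_\omega\in\mathbb R^{m-1}$ such that, with $v_\omega:=(1,g_\omega)$,

a) $|\langle g_\omega,g_{\omega'}\rangle|\le m^{-2/5}$ whenever $\omega\ne\omega'$;

b) for each $l$ and each unit vector $x$, at least one eighth of the $\omega\in\Omega_l$ satisfy $|\langle v_\omega,x\rangle|\ge1/(4\sqrt m)$.

Independent normalised sign vectors have both properties with high probability. Property a) follows from Hoeffding's inequality. For b), (2.2) gives $\mathrm P[|\langle v_\omega,x\rangle|\ge1/(2\sqrt m)]\ge3/16$. Hoeffding's inequality and a net of mesh $1/(8\sqrt m)$, which has at most $(17\sqrt m)^m$ points, then give the uniform statement.

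A row is generated as follows. Choose its *type* $\omega$ uniformly from $\{0\}\cup\Omega_1\cup\dots\cup\Omega_J$. Let $l$ be the level of $\omega$, with $l=0$ for type $0$. Independently choose *children* $\omega_1,\dots,\omega_k$ uniformly in $\Omega_{l+1}$ and weights $t_1,\dots,t_k$ uniformly in $[1/2,1]$. Put

$$u:=\frac1k\sum_jt_jv_{\omega_j},\qquad b:=\begin{cases}-u,&\omega=0,\\ v_\omega-\tau u,&\omega\ne0.\end{cases}$$

The row is $(b+\zeta)/\|b+\zeta\|$, where $\zeta$ is independent and uniform in $m^{-1/2}\tau^J[-1,1]^m$. Note that $1/4\le\|b+\zeta\|\le3$.

Fix a unit vector $x$. If some child satisfies the inequality in b), its weight gives $\langle b,x\rangle$ a conditional density of at most $8k\sqrt m/\tau$. No child does so with probability at most $(7/8)^k$. In that case we use the fact that $\langle\zeta,x\rangle$ has density at most $m/(2\tau^J)$. Hence, for all $\sigma>0$,

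$$Q(\sigma)\le48k\sqrt m\,\sigma/\tau+(7/8)^k\min\big(1,3m\sigma\tau^{-J}\big).\tag{7.2}$$

Let $n:=\lceil(1+Jm^2)\ln^2m\rceil$. By Chernoff's bound, with probability at least $1-1/m$ every type occurs at least once and at most $2\ln^2m$ times. Assume this. We claim that the matrix $A^0$ whose rows are the vectors $b$ satisfies

$$0\le\rho(A^0)\le\sqrt2\,\tau^J.\tag{7.3}$$

Let $Z$ be the smallest set containing the children of all rows with type in $\{0\}\cup Z$. Then $|Z|\le2B^{J+1}\le2m^{1/3}$. By a), the Gram matrix of $(g_\omega)_{\omega\in Z}$ has absolute off-diagonal row sums at most $1/4$. So some $z=\sum_Z\gamma_\omega g_\omega$, with $|\gamma_\omega|\le4/3$, satisfies $\langle g_\omega,z\rangle=-1$ on $Z$.

For $x=(1,z)$, the number $\langle v_\omega,x\rangle$ vanishes on $Z$ and lies in $[2/3,4/3]$ elsewhere. Rows with type in $\{0\}\cup Z$ are therefore orthogonal to $x$, and all other rows have positive inner product with $x$. This proves $\rho(A^0)\ge0$.

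Conversely, let $x$ be any unit vector with $A^0x\ge0$. Put $\delta_l:=\max\big(0,-\min_{\omega\in\Omega_l}\langle v_\omega,x\rangle\big)$. Every type occurs, so $\delta_l\le\tau\delta_{l+1}$ for $l\le J$. Since $\delta_{J+1}\le\sqrt2$, a row of type $0$ satisfies $\langle b,x\rangle\le\delta_1\le\sqrt2\,\tau^J$. This proves (7.3).

Adding $\zeta$ and normalising gives $|\rho(A)|\le12\tau^J$. For i), take $\tau=\sqrt\sigma$ and $k=\lceil10\Lambda\rceil$. For ii), take $\tau=1/m$ and $k=\lceil8\ln^2m\rceil$, so that $(7/8)^k\le\tau^J$. In both cases (7.2) gives the required bound on $Q$. □

For large $m$, $\sigma=e^{-6\Lambda}$ and $\ln^{21}m\le\Lambda\le m^{1/10}$, the matrices of Theorem 7.2 i) satisfy the hypotheses of Theorem 7.1. The two exponents then agree up to a constant factor.

## 8. Conclusions.

For independent rows in the unit ball, algebraic anti-concentration of the one-dimensional marginals, with fixed exponent and polynomial constant, makes $\mathrm E\ln\mathscr C(A)$ polylogarithmic. Neither densities nor independent entries are needed. In contrast to the inversion of square matrices, the same hypothesis does not give polynomial conditioning. Under this hypothesis we have not found the exact power of the logarithm: the worst case lies between $\ln^2(n+m)/\ln\ln(n+m)$ and $\ln^7(n+m)$. It also remains open whether the exponent of Theorem 7.1 holds for non-identically distributed rows with the failure probability of Theorem 5.1.

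## 9. Appendix.

**Proof of Proposition 3.2.** Discard points of $\mu_i$-measure zero. For a nonzero function $f\ge0$ on $\Omega_i$, put

$$\mathcal N(f):=\big(\|f\|_{L^1(\mu_i)}\|f\|_{L^p(\mu_i)}\big)^{1/2}.$$

Consider all choices of a set $I\subseteq[r]$, fixed values for the coordinates outside $I$, and nonzero functions $f_i\ge0$, $i\in I$. Among these, maximise

$$e^{-\lambda(r-|I|)}\ \frac{\mathrm E\big[\mathbf 1_{\mathcal E}\prod_{i\in I}f_i(u_i)\big]}{\prod_{i\in I}\mathcal N(f_i)},\tag{9.1}$$

where the expectation is over the coordinates in $I$, with law $\bigotimes_I\mu_i$. By homogeneity and compactness the maximum is attained. The choice $I=[r]$, $f_i\equiv1$ shows that it exceeds $e^{-\lambda r}$. Hence $I\ne\emptyset$ at a maximiser.

Normalise the maximiser so that $\|f_i\|_1=1$, and define probability measures

$$\nu_i:=f_i\mu_i,\qquad\tilde\nu_i:=f_i^p\mu_i/\|f_i\|_p^p.$$

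Let $\nu$ be the product of the $\nu_i$, with the other coordinates held fixed, and put $\pi:=\nu(\,\cdot\mid\mathcal E)$. Replacing $f_i$ by $f_ih_i$ cannot increase (9.1). Therefore

$$\mathrm E_\pi\prod_{i\in I}h_i\le\prod_{i\in I}\frac{\mathcal N(f_ih_i)}{\mathcal N(f_i)}=\prod_{i\in I}\nu_i(h_i)^{1/2}\,\tilde\nu_i(h_i^p)^{1/(2p)}.$$

Equality holds when all $h_i\equiv1$. Differentiating there gives

$$\pi_i=(\nu_i+\tilde\nu_i)/2.$$

By Jensen's inequality and the arithmetic-geometric mean inequality, it follows that

$$\mathcal N(f_ih_i)/\mathcal N(f_i)\le\|h_i\|_{L^p(\pi_i)}.\tag{9.2}$$

This proves (3.1).

Next, compare the maximiser with the choice that also fixes $u_j=b$ and uses the functions $f_ih_i$ for $i\in I\setminus\{j\}$. Since $\pi_j(b)\ge\nu_j(b)/2$, we have $\nu(\mathcal E\mid u_j=b)\ge\nu(\mathcal E)/2$. Maximality and (9.2) give

$$\mathrm E_\pi\Big[\prod_{i\in I\setminus\{j\}}h_i\ \Big|\ u_j=b\Big]\le\frac{2e^\lambda}{\mathcal N(f_j)}\prod_{i\in I\setminus\{j\}}\|h_i\|_{L^p(\pi_i)}.$$

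As $\mathcal N(f_j)\ge1$, this proves (3.2).

Finally, taking all $h_i\equiv1$ in the last inequality gives $\mathcal N(f_j)\le2e^\lambda$, that is, $\|f_j\|_p\le4e^{2\lambda}$. By Hölder's inequality, $\nu_j(S)\le4e^{2\lambda}\mu_j(S)^{1-1/p}$. Together with $\pi_j\ge\nu_j/2$, this proves (3.3). □
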